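\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Sums of strongly Rayleigh random variables]{Tails and Moments of Sums of\\ Strongly Rayleigh Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give two-sided bounds for the probability that a finite sum of real strongly Rayleigh random variables differs from its median by more than $t$. They hold for every $t$, need no moment assumptions, and match up to absolute constants multiplying the probability and the level. The class covers independent summands, weighted sums under strongly Rayleigh measures, and linear statistics of determinantal processes with finite rank projection kernels. We deduce a two-sided formula for central moments of order $p\ge2$, with constants independent of $p$. We also show that Lata{\l}a's formula for nonnegative summands holds throughout this class, once the product is placed inside the expectation.
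\end{abstract}

\maketitle

\section{Introduction}

Let $S=X_1+\dots+X_n$. Lata{\l}a (1997) showed that if the $X_k$ are independent, then $\|S\|_p$ is equivalent, with absolute constants, to
\begin{equation}\label{lat}
\inf\Big\{\lambda>0:\ \E\prod_k|1+X_k/\lambda|^p\le e^p\Big\}.
\end{equation}
Here either the $X_k$ are nonnegative and $p\ge1$, or they are symmetric and $p\ge2$. Hitczenko and Montgomery-Smith (1999) derived two-sided tail estimates from this. Their bounds have two terms: the probability that some summand is large, and an exponential computed from the truncated summands. Later (2001) they obtained bounds that match up to constant factors in the probability and in the level. See also Hahn and Klass (1997), and Klass and Nowicki (2010).

The 1999 note also reproves the nonnegative case, by comparing $S$ with the single random variable $\prod_k(1+X_k)$. Such a comparison makes sense without independence, and there are important dependent models in which expectations of products are explicit. We will show that two-sided estimates of both tails and moments follow from one nonvanishing property of these expectations.

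Call a sequence $X_1,\dots,X_n$ of real random variables \emph{strongly Rayleigh} if
\begin{equation}\label{SR}
\E\prod_k\psi(X_k)\ne0
\end{equation}
for every Borel function $\psi$ that takes finitely many values, all in the open upper half-plane. This is the condition of Borcea, Br\"and\'en and Liggett (2009), imposed on the point process $\sum_k\delta_{X_k}$. It passes from $(X_k)$ to $(\phi(X_k))$ for every Borel function $\phi$. The main examples are these.

\begin{enumerate}
\item[(i)] Independent random variables. Here \eqref{SR} is a product of numbers from the upper half-plane.
\item[(ii)] $X_k=a_k\xi_k$, where the $a_k$ are real and $\xi\in\{0,1\}^n$ is distributed according to a strongly Rayleigh measure. The latter means that $\E\prod z_k^{\xi_k}$ is \emph{stable}, that is, nonzero when all $\operatorname{Im}z_k>0$. Then \eqref{SR} holds because the homogenization of a stable polynomial with nonnegative coefficients is stable (Borcea, Br\"and\'en and Liggett (2009, Section 4)). This includes random spanning trees, sampling without replacement, and symmetric exclusion on a finite set started from a deterministic configuration.
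\item[(iii)] $X_k=f(x_k)$, where $f$ is any real measurable function and $x_1,\dots,x_n$ is a determinantal process whose kernel $K$ is an orthogonal projection of rank $n$. Now \eqref{SR} is the determinant of $K(\psi\circ f)K$ on the range of $K$, and this operator has positive definite imaginary part. This includes the eigenvalues of the Gaussian unitary, circular unitary and complex Ginibre ensembles.
\end{enumerate}

Several upper bounds are known in cases (ii) and (iii). Shao (2000) dominates negatively associated sums by independent ones, and Pemantle and Peres (2014) prove concentration of Lipschitz functionals. For determinantal processes, Breuer and Duits (2014) give a Bernstein inequality in terms of $\Var S$ and $\|f\|_\infty$, which was extended by Bardenet, Ghosh, Simon-Onfroy and Tran (2024). Michelen and Sahasrabudhe (2019) obtain normal approximation. When $f$ is an indicator, $S$ is distributed as a sum of independent Bernoulli variables (see Hough, Krishnapur, Peres and Vir\'ag (2006)), and the independent theory applies. To our knowledge, no two-sided estimate valid for all $f$ and all levels was available.

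The obstacle is cancellation. The real part of the trace of a Haar unitary matrix has variance $1/2$, while $n$ independent uniform points on the circle would give $n/2$. Thus the sizes of the individual summands say little, and cutting off the large ones may destroy the cancellation. We replace both terms of the classical estimate. In place of large summands we measure the covariance between distant values. In place of truncation we wind the line around a circle, and use $\cos(X_k/t)$ and $\sin(X_k/t)$.

Section 2 contains the main result, the tail estimate. Its proof rests on two observations. The order statistics of a strongly Rayleigh sequence are positively associated, which yields a contraction principle. Also, the part of the sum that belongs to an interval of length $L$ can be read, modulo $L$, from the points in that interval alone. In Section 3 we pass from tails to central moments of order $p\ge2$, and in Section 4 we extend \eqref{lat} to nonnegative strongly Rayleigh sequences.

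Throughout, $c$ and $C$ stand for positive absolute constants, not always the same. We put $S(\phi)=\sum_k\phi(X_k)$, and $(X_k')$ is an independent copy of the whole sequence. For a random variable $Y$ let
\[
q(Y,t)=\inf_{b\in\mathbb R}\P(|Y-b|>t).
\]
Clearly $q(Y+Z,s+t)\le q(Y,s)+q(Z,t)$. If $m$ is a median of $Y$, then
\begin{equation}\label{med}
q(Y,t)\le\P(|Y-m|>t),\qquad \P(|Y-m|>2t)\le2q(Y,t),
\end{equation}
because an interval of probability greater than $1/2$ contains $m$.

\section{Tail estimates via trigonometric sums}

The estimate has two terms. For $t>0$, the first is
\[
\nu(t)=\sum_{j,k}\big\{\P(X_k'-X_j>t)-\P(X_k-X_j>t)\big\}.
\]
We will see that $\nu$ is nonnegative and nonincreasing. In examples (i) and (iii) it equals, respectively,
\[
\tfrac12\sum_k\P(|X_k-X_k'|>t)\qquad\text{and}\qquad
\tfrac12\iint_{|f(x)-f(y)|>t}|K(x,y)|^2\,dx\,dy,
\]
where $dx$ is the reference measure. For the second term let
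\[
Z_r(t)=\sum_k\Big\{\cos\Big(\frac{X_k}t-\frac{r\pi}2\Big)-\E\cos\Big(\frac{X_k}t-\frac{r\pi}2\Big)\Big\},\qquad r=0,1,2,3,
\]
and put
\[
M_t(p)=\max_r\E e^{pZ_r(t)},\qquad p_t=\sup\{p\ge0:\ M_t(p)\le e^p\}\in(0,\infty].
\]
In the three examples, computing $\E e^{pZ_r(t)}$ amounts to evaluating a product of one-dimensional integrals, the generating polynomial at one point, or a determinant. Since $\log M_t$ is convex and is $O(p^2)$ at zero,
\begin{equation}\label{cross}
M_t(p)<e^p\ \text{ for }0<p<p_t,\qquad M_t(p)>e^p\ \text{ for }p>p_t.
\end{equation}

\begin{theorem}\label{tail}
There is an absolute constant $C$ with the following property. Let $(X_k)$ be a finite strongly Rayleigh sequence, and let $m$ be a median of $S$. Then for all $t>0$ and $T\ge Ct$,
\[
\P(|S-m|>t)\ge C^{-1}\min\big\{1,\ \nu(T)+\exp(-4p_T)\big\}
\]
and
\[
\P(|S-m|>T)\le C\big\{\nu(t)+\exp(-4p_t)\big\}.
\]
\end{theorem}

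In Lemmas \ref{corr}--\ref{bdd} and Propositions \ref{lower} and \ref{upper}, $(X_k)$ is strongly Rayleigh and takes \emph{finitely many values}. This restriction is removed at the end of the section. For a value $x$ let $N_x=\#\{k:X_k=x\}$, and let $N(A)=\sum_{x\in A}N_x$. A function of $(N_x)_{x\in A}$ is said to be \emph{determined by the points in $A$}. Put $\gamma(x,y)=-\Cov(N_x,N_y)$ for $x\ne y$. Then
\[
\nu(t)=\sum_{y-x>t}\gamma(x,y),
\]
and, as $\sum_xN_x$ is constant,
\begin{equation}\label{cov}
\Cov(S(\phi),S(\psi))=\sum_{x<y}\gamma(x,y)\,(\phi(y)-\phi(x))(\psi(y)-\psi(x)).
\end{equation}

Recall that random variables are \emph{associated} if any two nondecreasing functions of them are nonnegatively correlated. They are \emph{negatively associated} if nondecreasing functions of disjoint groups of them are nonpositively correlated. Parts (a) and (b) of the next lemma are known; the argument for (b) is that of Newman (1984). The proof of (c) is an induction in the manner of Feder and Mihail (1992), using the covering coupling of Pemantle and Peres (2014).

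\begin{lemma}\label{corr}
{\rm(a)} The $N_x$ are negatively associated. In particular $\gamma\ge0$.

{\rm(b)} If events $E$ and $F$ are determined by the points in $A$ and $B$ respectively, and $\dist(A,B)>t$, then $|\P(E\cap F)-\P(E)\P(F)|\le\nu(t)$.

{\rm(c)} If $\phi_1,\dots,\phi_l$ are nondecreasing, then $S(\phi_1),\dots,S(\phi_l)$ are associated.
\end{lemma}

\begin{proof}
By \eqref{SR}, the polynomial $g(z)=\E\prod_xz_x^{N_x}$ is stable. Attach $n$ sites to each value $x$. Given all the counts, occupy $N_x$ of these sites, chosen uniformly and independently for different $x$. The generating polynomial of the occupation indicators $(\xi_e)$ is the polarization of $g$, which is stable by the Grace--Walsh--Szeg\H{o} theorem. So $(\xi_e)$ has a strongly Rayleigh law, with exactly $n$ occupied sites. Strongly Rayleigh measures are negatively associated, and they remain strongly Rayleigh after conditioning on a coordinate (Borcea, Br\"and\'en and Liggett (2009, Section 4)). This gives (a).

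The variables $N(A)\pm1_E$ and $N(B)\pm1_F$ are nondecreasing functions of disjoint groups of counts. Adding the four resulting inequalities in pairs gives $|\Cov(1_E,1_F)|\le-\Cov(N(A),N(B))\le\nu(t)$, which is (b).

For (c), order the sites linearly, consistently with their values. For sets of sites of equal size, write $A\preceq B$ if for every $j$ the $j$th smallest element of $A$ is at most that of $B$. Each $S(\phi_i)$ is a $\preceq$-nondecreasing function of the occupied set. It therefore suffices to show that $\Cov(F,G)\ge0$ for $\preceq$-nondecreasing $F,G$, under any strongly Rayleigh measure with a fixed number of occupied sites.

We use induction on the number of sites. Let $e$ be the largest one. By the inductive hypothesis $\Cov(F,G\mid\xi_e)\ge0$, so we may assume that $\xi_e$ is not constant. Let $A$ and $B$ be distributed as the set of occupied sites other than $e$, given $\xi_e=1$ and $\xi_e=0$ respectively. By negative association and Strassen's theorem, they can be coupled so that $A\subset B$. Then $B=A\cup\{e'\}$ for some $e'<e$, and hence $B\preceq A\cup\{e\}$. Thus $\E(F\mid\xi_e)$ and $\E(G\mid\xi_e)$ are both nondecreasing in $\xi_e$, and their covariance is nonnegative. The law of total covariance completes the induction.
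\end{proof}

\begin{lemma}\label{split}
{\rm(a)} Suppose that $\P(Y\in I,Z\in J)\ge\P(Y\in I)\P(Z\in J)-\varepsilon$ whenever $I,J$ are half-lines pointing in the same direction. Then
\[
q(Y,t)\le2q(Y+Z,t)+4\varepsilon.
\]

{\rm(b)} If $Y,Z$ are bounded and associated, then
\[
q(Y,t+2)\le2q(Y-Z,t)+4\Cov(Y,Z).
\]

{\rm(c) (Contraction principle.)} If $\phi$ is $1$-Lipschitz, then $q(S(\phi),2t)\le4q(S,t)$.
\end{lemma}

\begin{proof}
Let $m$ be a median of $Z$, and let $b$ be real. For (a), we have
\[
\P(Y+Z>b+t)\ge\P(Y>b-m+t,\ Z\ge m)\ge\tfrac12\P(Y>b-m+t)-\varepsilon.
\]
Add the corresponding inequality for the lower tail.

For (b), the function $H(y,z)=\P(Y>y,Z>z)-\P(Y>y)\P(Z>z)$ is nonnegative, and its integral over the plane is $\Cov(Y,Z)$. So $H(y,z)\le\Cov(Y,Z)$ for some $y\in[b+m+t+1,b+m+t+2]$ and $z\in[m,m+1]$. Then
\[
\P(Y-Z>b+t)\ge\P(Y>y,\ Z\le z)\ge\tfrac12\P(Y>b+m+t+2)-\Cov(Y,Z).
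\]
Add the same inequality for $-Y,-Z,-b,-m$.

For (c), the functions $\phi_1(x)=(x+\phi(x))/2$ and $\phi_2(x)=(x-\phi(x))/2$ are nondecreasing, and $S=S(\phi_1)+S(\phi_2)$. By Lemma \ref{corr}(c), part (a) applies with $\varepsilon=0$ and gives $q(S(\phi_i),t)\le2q(S,t)$. Finally $S(\phi)=S(\phi_1)-S(\phi_2)$.
\end{proof}

The next two lemmas concern bounded summands. The zero-free region in the first proof goes back to Ghosh, Liggett and Pemantle (2017). Michelen and Sahasrabudhe (2019) used it to compare higher cumulants with the variance. We give a direct proof of the form that we need.

\begin{lemma}\label{cum}
If $0\le X_k\le1$ and $\Lambda(s)=\log\E e^{s(S-\E S)}$, then $|\Lambda'''|\le\Lambda''$ and $\Lambda''''\le\Lambda''$ on the real line.
\end{lemma}

\begin{proof}
As $g$ is stable and homogeneous, $g(z)\ne0$ whenever the $z_x$ are nonzero and have arguments in an interval of length less than $\pi$. Taking $z_x=e^{sx}$, we see that $G(s)=\E e^{sS}$ has no zeros in the strip $|\operatorname{Im}s|<\pi$.

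Suppose that $\tau=\operatorname{Im}s\in(0,\pi)$. For $0<u<1$ let $P_u(\zeta)$ be the value of $g$ at $z_x=e^{sx}$ for $x\le u$, and $z_x=\zeta e^{sx}$ for $x>u$. Since $S=\int_0^1N((u,1])\,du$,
\[
\frac{G'(s)}{G(s)}=\int_0^1\frac{P_u'(1)}{P_u(1)}\,du.
\]
If $\arg\zeta=-\theta\in(-\pi,0)$, the arguments of the $z_x$ are $\tau x$ for $x\le u$, and $\tau x-\theta$ for $x>u$. Any two of them differ by at most $\max(\tau,\theta)<\pi$, so $P_u(\zeta)\ne0$. Thus the zeros $\zeta_j$ of $P_u$ lie in the closed upper half-plane, and so does $P_u'(1)/P_u(1)=\sum_j(1-\zeta_j)^{-1}$.

It follows that $\Phi(w)=(G'/G)(\log w)$ is analytic off $(-\infty,0]$, real on $(0,\infty)$, and has nonnegative imaginary part in the upper half-plane. By Nevanlinna's representation, $\Phi'(w)=b+\int_{[0,\infty)}(w+v)^{-2}d\mu(v)$ with $b\ge0$ and $\mu\ge0$. Hence for real $s$,
\[
\Lambda''(s)=be^s+\int_{[0,\infty)}\frac{e^s}{(e^s+v)^2}\,d\mu(v).
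\]
Differentiating the integrand once multiplies it by $(v-e^s)/(v+e^s)$. Differentiating twice multiplies it by $1-6ve^s/(v+e^s)^2$. Both assertions follow.
\end{proof}

\begin{lemma}\label{bdd}
There is an absolute $\delta\in(0,1/100]$ such that the following holds. Suppose that $|X_k|\le1$, let $Z=S-\E S$, and assume that $\eta=q(Z,\delta)\le\delta$. Then

{\rm(a)} if $p>0$ and $\E e^{pZ}>e^p$, then $e^{-4p}\le6\eta$;

{\rm(b)} $\E Z^21_{|Z|\ge1/2}\le C\eta$.
\end{lemma}

\begin{proof}
Let $\sigma^2=\E Z^2$ and $\Lambda(s)=\log\E e^{sZ}$. After rescaling, Lemma \ref{cum} gives $|\Lambda'''|\le2\Lambda''$ and $\Lambda''''(0)\le4\sigma^2$. For an independent copy $Z'$ we therefore have
\[
\E(Z-Z')^4\le8\sigma^2+12\sigma^4\le12(1+\sigma^2)^2,\qquad \P(|Z-Z'|>2\delta)\le2\delta.
\]
The Cauchy--Schwarz inequality gives $2\sigma^2\le4\delta^2+\sqrt{24\delta}\,(1+\sigma^2)$. Fix $\delta$ so small that this forces $\sigma\le1/100$. By Chebyshev's inequality, any $b$ with $\P(|Z-b|>\delta)<1/2$ satisfies $|b|\le\delta+2\sigma$. Hence
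\begin{equation}\label{tenth}
\P(|Z|>1/10)\le\eta.
\end{equation}

If $\Lambda(p)>p$, then $\Lambda'(s)=1$ for some $s\in(0,p)$. Under the probability $\P_s$ with density $e^{sZ-\Lambda(s)}$, the variable $Z$ has mean $1$ and variance
\[
\Lambda''(s)\le\sigma^2+2\Lambda'(s)\le2.01.
\]
So the $\P_s$-mean of $(Z-\frac1{10})(4-Z)$ is at least $2.7-2.01>2/3$. This quadratic is at most $4$, and is positive only on $(\frac1{10},4)$. Thus $\P_s(\frac1{10}<Z<4)\ge1/6$. Since $\Lambda\ge0$, we obtain $\eta\ge e^{-4s}/6\ge e^{-4p}/6$, which is (a).

For (b) we may assume that $\eta>0$, by \eqref{tenth}. Define $p$ by $e^{-4p}=6\eta$. By (a) and continuity, $\E e^{\pm pZ}\le e^p$. As $6\eta\le1/16$, for $u\ge5$ we get
\[
\P(|Z|>u)\le2(6\eta)^{(u-1)/4}\le12\eta\,2^{5-u}.
\]
Together with \eqref{tenth}, this gives (b).
\end{proof}

We can now prove the lower estimate. The bound on $\nu$ plays the role of L\'evy's inequality for the largest summand.

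\begin{proposition}\label{lower}
If $T\ge8\pi t/\delta$, then $\min\{1,\nu(T)+e^{-4p_T}\}\le Cq(S,t)$.
\end{proposition}

\begin{proof}
Put $\eta=q(S,t)$. We may assume that $\eta\le\delta/4$. If $|\phi|\le1$ and $\phi$ has Lipschitz constant at most $\delta/(2t)$, the contraction principle gives $q(S(\phi),\delta)\le4\eta$. So Lemma \ref{bdd} applies to $(\phi(X_k))$. Taking $\phi(x)=\cos(x/T-r\pi/2)$ and using \eqref{cross}, we get $e^{-4p_T}\le24\eta$.

For any $\phi$ as above, let $A=\{\phi=-1\}$ and $B=\{\phi=1\}$. Let $U$ and $V$ be obtained from $S(\phi_-)-\E S(\phi_-)$ and $S(\phi_+)-\E S(\phi_+)$ by the rounding $z\mapsto\lfloor z+\frac12\rfloor$. Here $\phi_\pm$ are the positive and negative parts of $\phi$. Lemma \ref{bdd}(b) gives $\E U^2,\E V^2\le C\eta$. Since $N(A)$ and $N(B)$ are integers,
\[
U=N(A)+U_1,\qquad V=N(B)+V_1,
\]
where $U_1$ and $V_1$ are nondecreasing functions of the counts in $\{-1<\phi<0\}$ and $\{0<\phi<1\}$ respectively. By negative association, $\Cov(U,V)\le\Cov(N(A),N(B))$. Therefore
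\begin{equation}\label{AB}
\sum_{x\in A,\ y\in B}\gamma(x,y)\le-\Cov(U,V)\le C\eta.
\end{equation}

Apply this to $\phi(x)=\max\{-1,\min\{1,2\cos(\omega x+\theta)\}\}$, with $\omega$ and $\theta$ independent and uniform on $[0,\delta/(4t)]$ and $[0,2\pi]$. Suppose that $y-x>8\pi t/\delta$. Modulo $2\pi$, the variables $\omega x+\theta$ and $\omega(y-x)$ are independent. The first is within $\pi/6$ of $\pi$ with probability $1/6$. The second is within $\pi/6$ of $\pi$ with probability at least $1/12$, since it is uniform on an interval of length at least $2\pi$. When both events occur, $x\in A$ and $y\in B$. Averaging \eqref{AB} now gives $\nu(8\pi t/\delta)\le C\eta$.
\end{proof}

The upper estimate is proved in a slightly stronger form, which we will need in Section 3. The recovery of integer counts from concentrated linear statistics, in Step 4, is in the spirit of the rigidity argument of Ghosh and Peres (2017).

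\begin{proposition}\label{upper}
For every $t>0$ we have $q(S,Ct)\le C\{\nu(3t/2)+e^{-8p_t}\}$.
\end{proposition}

\begin{proof}
Put $\eta=\nu(3t/2)+e^{-8p_t}$. Since $Z_2=-Z_0$ and $Z_3=-Z_1$, Markov's inequality gives $\P(|Z_r(t)|>9)\le2\eta$. Replace $X_k$ by $2X_k/(\pi t)+3/2$. For the new sequence we then know that
\begin{equation}\label{start}
\sum_{y-x\ge1}\gamma(x,y)\le\eta,\qquad
q\Big(\sum_k\cos\tfrac\pi2\big(X_k-r-\tfrac32\big),\,9\Big)\le2\eta\quad(0\le r\le3).
\end{equation}
By Lemma \ref{corr}(b), events determined by sets at distance at least $1$ are independent up to an error $\eta$. Let $a=300$ and $L=100a$. We will show that $q(S,8a)\le C\eta$.

\smallskip
\emph{Step 1: small hats.} Let $\rho(x)=\min\{1,x_+\}$, and for $k\in\Z$ put
\[
h_k(x)=\rho(x-k)-\rho(x-k-2).
\]
This function is supported on $[k,k+3]$ and is symmetric about $k+3/2$. We have
\[
\sum_{k\in r+4\Z}h_k(x)=\phi\Big(\cos\tfrac\pi2\big(x-r-\tfrac32\big)\Big),\qquad
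\phi(y)=\rho\big(\tfrac32-\tfrac2\pi\arccos y\big).
\]
The function $\phi$ varies only on $|y|\le1/\sqrt2$, so its Lipschitz constant is $2\sqrt2/\pi<1$. The contraction principle, applied to the sequence of cosines, gives $q(S(\sum_{k\in r+4\Z}h_k),18)\le8\eta$.

If $r+4\Z$ is split into two sets, the two corresponding sums of hats have supports at distance at least $1$. So Lemma \ref{split}(a) gives $q(S(\sum_{k\in I}h_k),18)\le20\eta$ for every $I\subset r+4\Z$. Adding over the four residue classes,
\begin{equation}\label{small}
q\Big(S\Big(\sum_{k\in I}h_k\Big),72\Big)\le80\eta\qquad\text{for all }I\subset\Z.
\end{equation}

\smallskip
\emph{Step 2: large hats.} Let $R_k(x)=\min\{L,(x-kL)_+\}$. Fix a set $I$ contained in one residue class modulo $4$, and put $G=\sum_{k\in I}(R_k-R_{k+2})$. This is a $1$-Lipschitz function with values in $[0,L]$. We claim that
\begin{equation}\label{large}
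q(S(G),a)\le C\eta.
\end{equation}
For $j=0,1,2,3$ let
\[
\beta_j(y)=\sum_{0\le i<L,\ i\in j+4\Z}\rho(y-i),\qquad Y_j=S(\beta_j\circ G),
\]
so that $S(G)=Y_0+Y_1+Y_2+Y_3$.

Let $j$ be $0$ or $1$. As $4$ divides $L$, the function $\beta_j-\beta_{j+2}$ is the sum of those $h_i$ with $i\in j+4\Z$ and $0\le i\le L-3$. For such $i$,
\[
h_i\circ G=\sum_{k\in I}\big(h_{kL+i}+h_{(k+3)L-i-3}\big).
\]
Thus $(\beta_j-\beta_{j+2})\circ G$ is a sum of distinct small hats, and \eqref{small} gives $q(Y_j-Y_{j+2},72)\le80\eta$.

The variables $Y_j$ and $Y_{j+2}$ are associated, by Lemma \ref{corr}(c) for the sequence $(G(X_k))$. If $|y-x|<1$, then one of $\beta_j,\beta_{j+2}$ is constant between $G(x)$ and $G(y)$. Hence \eqref{cov} and \eqref{start} give $\Cov(Y_j,Y_{j+2})\le L^2\eta$. By Lemma \ref{split}(b), $q(Y_j,74)\le C\eta$ for all four values of $j$. This proves \eqref{large}.

\smallskip
\emph{Step 3: reduction modulo $L$.} Write $|y|_L=\dist(y,L\Z)$. With $I$ as in Step 2, let
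\[
A_I=\sum_{k\in I}S(R_k),\qquad B_I=\sum_{k\in I}S(R_{k+2}).
\]
Outside the interval $J_k=(kL,(k+1)L)$, the function $R_k$ equals $0$ or $L$. Therefore $S(R_k)$ modulo $L$ is determined by the points in $J_k$. In particular, $A_I$ and $B_I$ modulo $L$ are determined by sets at distance at least $L$.

By \eqref{large} there is $b$ with $\P(|A_I-B_I-b|>a)\le C\eta$. Cutting $\mathbb R/L\Z$ into $100$ equal arcs, we find $z$ with $\P(|B_I-z|_L\le a/2)\ge1/100$. If $|A_I-z-b|_L>2a$ and $|B_I-z|_L\le a/2$, then $|A_I-B_I-b|>a$. Hence $\frac1{100}\P(|A_I-z-b|_L>2a)-\eta\le C\eta$, that is,
\begin{equation}\label{mod}
\P(|A_I-z-b|_L>2a)\le C\eta.
\end{equation}

\smallskip
\emph{Step 4: removing the modulus.} Let $S'$ denote sums formed from the copy $(X_k')$, and put $D_k=S(R_k)-S'(R_k)$. All but finitely many of the $D_k$ vanish identically, and $S-S'=\sum_kD_k$. By \eqref{large} and \eqref{mod}, for every subset $I$ of a residue class,
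\begin{equation}\label{subsums}
\P\Big(\Big|\sum_{k\in I}(D_k-D_{k+2})\Big|>2a\Big)\le C\eta,\qquad
\P\Big(\Big|\sum_{k\in I}D_k\Big|_L>4a\Big)\le C\eta.
\end{equation}
If one term of a finite sum has size greater than $2u$, then at least half of the subsums have size greater than $u$. This is seen by pairing subsums that differ only in that term, and it holds for both $|\cdot|$ and $|\cdot|_L$. Averaging \eqref{subsums} over $I$, we conclude that with probability at least $1-C\eta$,
\[
|D_k-D_{k+2}|\le4a\quad\text{and}\quad|D_k|_L\le8a\qquad\text{for all }k.
\]
On this event $|D_k|\le8a$ for all $k$, by downward induction. Indeed, $D_k=0$ for large $k$. If $|D_{k+2}|\le8a$, then $|D_k|\le12a<L/2$, and so $|D_k|=|D_k|_L\le8a$.

Let $W_k$ be the representative of $D_k$ modulo $L$ in $[-L/2,L/2)$, and let $V_r=\sum_{k\in r+4\Z}W_k$. We have just seen that $D_k=W_k$ for all $k$ with probability at least $1-C\eta$. Using \eqref{subsums} again, we get that with probability at least $1-C\eta$,
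\begin{equation}\label{final}
S=S'+V_0+V_1+V_2+V_3,\qquad|V_0-V_2|\le2a,\qquad|V_1-V_3|\le2a.
\end{equation}
Fix a value of $(X_k')$ for which \eqref{final} has conditional probability at least $1-C\eta$. Now $S'$ is a constant, and $V_r$ is determined by the points in $\bigcup_{k\in r+4\Z}J_k$. So Lemma \ref{split}(a), with $\varepsilon=\eta$, applies to the pairs $V_0,-V_2$ and $V_1,-V_3$. It gives $q(V_r,2a)\le C\eta$ for each $r$, and hence $q(S,8a)\le C\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tail}]
Let $(X_k)$ be any strongly Rayleigh sequence. Choose finitely valued Borel functions $\phi_i$ with $|\phi_i(x)|\le|x|$ and $\phi_i(x)\to x$. The sequences $(\phi_i(X_k))$ are strongly Rayleigh, and $S(\phi_i)\to S$. Hence
\[
\limsup_iq(S(\phi_i),2t)\le q(S,t),\qquad q(S,2t)\le\liminf_iq(S(\phi_i),t).
\]
The corresponding functions $\nu_i$ converge to $\nu$ outside a countable set. Since $\nu$ is right continuous, it is nonnegative and nonincreasing. The quantities $M_t(p)$ converge by bounded convergence, and then so do the $p_t$, by \eqref{cross}. The two propositions therefore give, with a new absolute constant $C_0\ge1$,
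\begin{align}
\min\{1,\nu(T)+e^{-4p_T}\}&\le C_0\,q(S,T/C_0),\label{L}\\
q(S,C_0t)&\le C_0\{\nu(4t/3)+e^{-8p_t}\}\label{U}
\end{align}
for all $t,T>0$. In view of \eqref{med}, the theorem follows.
\end{proof}

\begin{remark}
Using \eqref{U} at the level $C_0t$, and then \eqref{L}, we obtain an inequality of Hoffmann-J{\o}rgensen type. There is an absolute constant $A\ge1$ such that
\begin{equation}\label{HJ}
q(S,At)\le A\{\nu(t)+q(S,t)^2\}\qquad\text{for all }t>0.
\end{equation}
\end{remark}

\section{Moment estimates via tail estimates}

In this section $p\ge2$, and $(X_k)$ is a finite strongly Rayleigh sequence in $L_p$. We also write $\nu$ for the measure on $(0,\infty)$ that gives mass $\nu(t)$ to $(t,\infty)$. If $h$ is even, continuous and $O(1+|u|^p)$, and $h(0)=0$, then
\begin{equation}\label{hnu}
\int h\,d\nu=\tfrac12\sum_{j,k}\big\{\E h(X_k'-X_j)-\E h(X_k-X_j)\big\}.
\end{equation}
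Put $\nu_p=(\int u^p\,d\nu(u))^{1/p}$. By \eqref{hnu}, $\nu_2$ is the standard deviation $\sigma$ of $S$. In example (iii),
\[
\nu_p^p=\tfrac12\iint|f(x)-f(y)|^p|K(x,y)|^2\,dx\,dy.
\]

\begin{theorem}\label{mom}
Let $p\ge2$, let $(X_k)$ be a finite strongly Rayleigh sequence in $L_p$, and put
\[
\lambda_p=\inf\{\lambda>0:\ \nu_p\le\lambda\ \text{ and }\ M_\lambda(p)\le e^p\}.
\]
Then, with absolute constants,
\[
c\lambda_p\le\|S-\E S\|_p\le C\lambda_p.
\]
\end{theorem}

We first bound a moment in terms of a quantile and $\nu_p$. For independent summands, compare Hitczenko and Montgomery-Smith (2001, Theorem 6.1).

\begin{lemma}\label{quant}
Let $B\ge1$ and $\lambda>0$. If $\sigma\le\lambda$, $\nu_p\le\lambda$ and $q(S,\lambda)\le B(3/4)^p$, then $\|S-\E S\|_p\le C\sqrt B\,\lambda$.
\end{lemma}

\begin{proof}
Write $q(t)=q(S,t)$, and let $A$ be the constant in \eqref{HJ}. Put $D=2A^2\sqrt B$, $t_j=A^jD\lambda$ and $y_j=2Aq(t_j)$. The number $q(t_0)$ is at most $D^{-2}$ by Chebyshev's inequality, and it is at most $B(3/4)^p$. Taking the geometric mean gives $y_0\le(3/4)^{p/2}$. Since $\nu(t_j)\le D^{-p}$, inequality \eqref{HJ} yields
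\[
y_{j+1}\le2A^2D^{-p}+y_j^2/2\le\max\{A^{-p},y_j^2\}.
\]
So $y_j\le A^{-p}$ for some absolute $j$. For this $j$ we have $A^{p+1}q(t_j)\le1/2$.

The integral $I=\int_0^\infty pt^{p-1}q(t)\,dt$ is finite. Using \eqref{HJ} for $t\ge t_j$,
\[
I=A^p\int_0^\infty pt^{p-1}q(At)\,dt\le A^pt_j^p+A^{p+1}\nu_p^p+I/2.
\]
Thus $I^{1/p}\le C\sqrt B\lambda$. Finally, if $m$ is a median of $S$, then $\E|S-m|^p\le2^{p+1}I$ by \eqref{med}, and $\|S-\E S\|_p\le2\|S-m\|_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mom}]
Suppose that $\nu_p\le\lambda$ and $M_\lambda(p)\le e^p$. Then $p_\lambda\ge p$ and $\nu(4\lambda/3)\le(3/4)^p$, so \eqref{U} gives $q(S,C_0\lambda)\le2C_0(3/4)^p$. Also $M_\lambda(1)\le e$, so that $\E Z_r(\lambda)^2\le2e$. By \eqref{hnu},
\[
\int\big(2-2\cos(u/\lambda)\big)\,d\nu(u)=\E Z_0(\lambda)^2+\E Z_1(\lambda)^2\le4e.
\]
Since $2-2\cos v\ge v^2/2$ on $[0,1]$, we get $\sigma^2\le8e\lambda^2+\lambda^{2-p}\nu_p^p\le25\lambda^2$. Lemma \ref{quant}, applied with $5C_0\lambda$ in place of $\lambda$, proves the second inequality.

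For the first, let $s=\|S-\E S\|_p$. By \eqref{L},
\begin{equation}\label{Lp}
\min\{1,\nu(T)+e^{-4p_T}\}\le C_0\P(|S-\E S|>T/C_0)\le C_0(C_0s/T)^p.
\end{equation}
Let $C_1=e^4C_0^2$. For $T>C_1s$ the right-hand side is less than $e^{-4p}$. For such $T$ we therefore have $M_T(p)\le e^p$, and $\nu(T)$ is at most the middle term of \eqref{Lp}. Splitting the integral $\nu_p^p=\int_0^\infty pT^{p-1}\nu(T)\,dT$ at $C_1s$ gives
\[
\nu_p^p\le\tfrac p2(C_1s)^{p-2}\sigma^2+C_0^{p+1}s^p\le(Cs)^p.
\]
Hence $\lambda_p\le Cs$.
\end{proof}

If one allows constants that grow with $p$, the measure $\nu$ is enough. We obtain a Rosenthal inequality in the form that Pinelis (1994) gave for martingales. In example (iii) it involves only the differences $f(x)-f(y)$, and not the size of $f$.

\begin{corollary}
Under the hypotheses of Theorem \ref{mom},
\[
c\max\{\sigma,\nu_p\}\le\|S-\E S\|_p\le C(\sqrt p\,\sigma+p\,\nu_p).
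\]
\end{corollary}

\begin{proof}
The first inequality follows from Theorem \ref{mom}. For the second, the approximation by $\phi_i(X_k)$ and \eqref{hnu} allow us to assume that there are finitely many values. We may also assume that $\nu_p>0$, as otherwise $\sigma=0$. Let $w=e\nu_p$ and $u=2(\sqrt p\,\sigma+pw)$. Put $R_k(x)=\min\{w,(x-kw)_+\}$ and $Y_k=S(R_k)-\E S(R_k)$. Then $S-\E S=\sum_kY_k$. The $Y_k$ are associated, so $\sum_k\Var Y_k\le\sigma^2$.

Let $Y$ be the sum of the $Y_k$ with $k$ of a fixed parity, and let $Y^*$ be the sum of independent variables with the same marginal laws. Lemma \ref{cum} implies $\log\E e^{sY_k}\le s^2\Var Y_k$ for $|s|\le1/w$. Taking $|s|=\min\{\sqrt p/\sigma,1/w\}$, we get $\P(|Y^*|>u)\le2e^{-p}$.

The inequality of Newman (1980) for associated variables gives
\[
|\E e^{i\tau Y}-\E e^{i\tau Y^*}|\le2\tau^2\sum_{k<l}\Cov(Y_k,Y_l),
\]
where $k,l$ have the chosen parity. By \eqref{cov}, the sum is at most $\int_{v>w}v^2\,d\nu(v)\le w^2e^{-p}$. Fix a smooth function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. By Fourier inversion, $|\E\chi(Y/u)-\E\chi(Y^*/u)|\le Ce^{-p}$, and so $\P(|Y|>2u)\le Ce^{-p}$. Adding the two parities gives $q(S,4u)\le Ce^{-p}$. Now apply Lemma \ref{quant} with $\lambda=4u$.
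\end{proof}

\section{Lata{\l}a's formula for nonnegative strongly Rayleigh rv's}

For nonnegative summands and uncentered moments, formula \eqref{lat} needs no change.

\begin{theorem}\label{pos}
There is an absolute constant $\kappa>0$ with the following property. Let $(X_k)$ be a finite, nonnegative, strongly Rayleigh sequence, let $p\ge1$, and let $\lambda_p^+$ be the infimum \eqref{lat}. Then
\[
\kappa\lambda_p^+\le\|S\|_p\le(e^p-1)^{1/p}\lambda_p^+.
\]
\end{theorem}

\begin{proof}
As in Hitczenko and Montgomery-Smith (1999), the second inequality follows from $1+S^p\le\prod_k(1+X_k)^p$.

For the first, take $\kappa=\delta^2/2$, with $\delta$ from Lemma \ref{bdd}. By homogeneity it suffices to show that $\|S\|_p\le\kappa$ implies $\E\prod_k(1+X_k)^p\le e^p$. By monotone convergence we may assume that there are finitely many values. Put $\phi(x)=2x1_{x\le1/2}$ and $\psi(x)=(3x)^p1_{x>1/2}$. Then
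\[
\prod_k(1+X_k)^p\le e^{pS(\phi)/2}\prod_k(1+\psi(X_k)).
\]
Express the last product as one factor for each site of value greater than $1/2$, using the indicators $\xi_e$ from the proof of Lemma \ref{corr}. Their negative association, and $1+y\le e^y$, give
\[
\E\prod_k(1+X_k)^p\le\E e^{pS(\phi)/2}\cdot e^{\E S(\psi)}.
\]
Here $\E S(\psi)\le3^p\E S^p\le(3\kappa)^p$. Since $0\le S(\phi)\le2S$, we also have $\E S(\phi)\le2\kappa$ and
\[
q(S(\phi),\delta)\le(2\kappa/\delta)^p=\delta^p<e^{-2p}/6.
\]
Lemma \ref{bdd}(a), with $p/2$ in place of $p$, now shows that $\E e^{pS(\phi)/2}\le e^{p\kappa+p/2}$. Altogether,
\[
\E\prod_k(1+X_k)^p\le\exp\{p\kappa+p/2+(3\kappa)^p\}\le e^p.\qedhere
\]
\end{proof}

\begin{remark}
In example (iii), with $0\le f\in L_p(K(x,x)\,dx)$ and $p\ge1$, Theorem \ref{pos} says that $\|\sum_kf(x_k)\|_p$ is equivalent to the infimum of those $\lambda$ for which
\[
\det\big(K(1+f/\lambda)^pK\big)\le e^p,
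\]
the determinant being taken on the range of $K$. The constants do not depend on $p$, $f$, $K$ or $n$. We have not tried to optimize any of the constants in this paper.
\end{remark}

\end{document}
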